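# Complete Invariants of Point Clouds Need Nearly Twice the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete neural networks describe a cloud of $n$ points in $\mathbb R^3$, up to rotation and permutation, by $6n+1$ continuous features. Dimension counting only shows that $3n-3$ are needed. We prove that the upper bound is close to optimal for every architecture: a continuous complete invariant needs at least $11n/2-o(n)$ features. If reflections are also symmetries, it needs $45n/8-o(n)$ features for all $n$, and $23n/4-O(\log n)$ for infinitely many $n$. In dimension $d$, the coefficient $2d$ of the standard upper bound is optimal up to an error exponentially small in $d$. The obstruction comes from small perturbations of symmetric clouds.

## 1 Introduction

An invariant network maps $n$ points in $\mathbb R^d$ to $K$ global features that do not change when the points are rotated or reordered. It is *complete* if these features determine the cloud up to those symmetries.

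Hordan, Amir, Gortler and Dym (2024) proved that one iteration of their 2-SEWL test is complete in $\mathbb R^3$. They realized the test by a continuous network, 2-SEWLnet, with $K=6n+1$. This number comes from a theorem of Dym and Gortler (2025), by which $2D+1$ random invariants separate a domain of dimension $D$. The same count appears in the recent complete message-passing network of Dym et al. (2026). The space of shapes, however, has dimension only $3n-3$. This leaves two questions.

**Question 1** Can better features lower $6n+1$ to about $3n$?

**Question 2** If not, which clouds require the extra features?

The answer to Question 1 is negative: asymptotically, at most one twelfth of the features can be saved. We assume only continuity, so this covers sum pooling, sorting, attention, and any depth or tensor order.

The clouds responsible are nearly symmetric. Start from a cloud preserved by the sign changes of the coordinates, and displace its points slightly. For the clouds we use, each direction of displacement that preserves the symmetry costs one feature, and each direction that breaks it costs two. A symmetric set of $n$ points on a line has $n/2$ directions of the first kind and $5n/2$ of the second, for a total cost of $11n/2$.

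Our results are as follows.

1. For all $n$, complete invariants in $\mathbb R^3$ need $11n/2-o(n)$ features, and $45n/8-o(n)$ when reflections are symmetries (Theorem 3.1).
2. For infinitely many $n$, these bounds improve to $11n/2-O(\log n)$ and $23n/4-O(\log n)$ (Theorem 3.3).
3. For every $d\ge2$ and all $n$, the two groups need $(2-2^{1-d})dn-o(n)$ and $(2-2^{-d})dn-o(n)$ features (Theorem C.1).

**Disambiguation: Features** We count the coordinates of the global invariant vector, after the last pooling step. The bounds do not concern the width of hidden features attached to single points or pairs.

### 1.1 Related Work

**Bounds for invariant networks** Wagstaff et al. (2022) and Joshi et al. (2023) give lower bounds equal to the dimension of the quotient space. Sverdlov and Dym (2025) note the resulting gap of a factor two. We know of no stronger bound stated for the joint action of rotations and permutations. Hordan et al. (2026) use symmetric clouds to bound a different resource, the degree of separating polynomials. Dufresne and Jeffries (2015) bound the number of separating polynomials for finite groups over algebraically closed fields.

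**Topological lower bounds** Studying the odd map $F(X)-F(Y)$ is the classical deleted-product method. Heinosaari, Mazzarella and Wolf (2013) applied non-embedding theorems for complex projective space, which go back to Atiyah and Hirzebruch (1959), to phase retrieval. Such theorems lead to about $4n$ features in our setting, since unordered $n$-tuples on a sphere form $\mathbb{CP}^n$. That argument does not exploit rotations.

**Tools** Theorem 3.3 uses a characteristic class computed by Cohen and Handel (1978). Theorem 3.1 follows an idea of Astey (1980) and Davis (1984) for real projective spaces: in a suitable cohomology theory, a factor of $2$ in an obstruction costs only a few dimensions. Proposition 3.2 carries this idea to sign groups of any rank, with a weaker error term.

### Mathematical Notation

Write $\mathcal{SO}[d,n]=SO(d)\times S_n$ and $\mathcal O[d,n]=O(d)\times S_n$, with $d\geq 2$. For either group $\mathcal G$, a map $F:\mathbb R^{d\times n}\to\mathbb R^K$ is a *separating invariant* if its nonempty fibers are exactly the $\mathcal G$-orbits. Let $K(\mathcal G)$ be the least $K$ for which a continuous one exists.

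We write $\alpha(N)$ for the number of ones in the binary expansion of $N$, and $S(W)$ for the unit sphere, or sphere bundle, of $W$.

Characters of $(\mathbb Z/2)^m$ are written additively, as linear forms over $\mathbb F_2$ in an ordered basis $x_1,\dots,x_m$. On the lines $\mathbb R_\chi$ and $\mathbb C_\chi$, an element $a$ acts by $(-1)^{\chi(a)}$. The $i$-th *layer* is the set of characters $x_i+\operatorname{span}(x_1,\dots,x_{i-1})$. Every nontrivial $a$ acts by $-1$ on a whole layer, namely the first one with $x_i(a)\neq0$.

## 2 Nearly Symmetric Point Clouds

### 2.1 Generic Separation with $3n+1$ Features

No strong lower bound holds if a set of measure zero may be ignored. Let $\Omega$ consist of the clouds in $\mathbb R^3$ whose norms are distinct and whose three longest points are linearly independent. Sorting by norm and passing to the Gram–Schmidt frame gives a continuous canonical form $c(X)$ on $\Omega$. Put $h(X)=\operatorname{dist}(X,\Omega^c)$. Then $(h,hc)$, extended by zero, is a continuous invariant with $3n+1$ coordinates. It separates each cloud in $\Omega$ from every inequivalent cloud.

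### 2.2 From Separation to Equivariant Maps

Let $A\cong(\mathbb Z/2)^m$ be the group of diagonal matrices in $SO(d)$ or in $O(d)$, so $m=d-1$ or $m=d$. Let $U$ be a Euclidean vector bundle over a compact manifold $Z$, with $A$ acting orthogonally on each fiber. When $Z$ is a point, $U$ is just a representation. Let $W_i\subset U$ be the sum of the isotypic parts in layer $i$, and put
$$P(U)=S(W_1)\times_Z\dots\times_Z S(W_m)\times_Z S(U).$$
The group $B=A\times\{\pm1\}$ acts on $P(U)$: the factor $A$ acts diagonally, and $-1$ negates the last coordinate. Let $u$ be the character of $B$ with kernel $A$. For the basis $x_1,\dots,x_m,u$, the last sphere carries the characters of the last layer.

The *index* $\operatorname{ind}(U)$ is the least $K$ for which there is a continuous $B$-equivariant map $P(U)\to S(\mathbb R_u^K)$.

Now let $(X_z)_{z\in Z}$ be a continuous family of $A$-invariant sets of $n_0\ge2$ distinct points in $\mathbb R^d$. Its *displacement bundle* has as fiber the functions $v:X_z\to\mathbb R^d$, with the action $(av)(p)=a\,v(a^{-1}p)$.

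**Proposition 2.1.** *Let $U$ be an $A$-invariant subbundle of the displacement bundle. For clouds of $n=n_0+2d+|A|$ points, $K(\mathcal G)\ge\operatorname{ind}(U)$.*

*Proof.* Let $\gamma>0$ be the least distance between two points of any one $X_z$, and put $\eta=\gamma/(2m+2)$. For $v\in U_z$ with $\|v\|<m+1$, define
$$Y(v)=\{p+\eta v(p):p\in X_z\}\cup\Sigma,$$
$$\Sigma=\{\pm i\rho\, e_i:1\le i\le d\}\cup\{(d+1)\rho\,a\mathbf 1:a\in A\}.$$
Here $\mathbf 1=(1,\dots,1)$, and $\rho$ is so large that all displaced points lie in the ball of radius $\rho/4$. Clearly $Y(av)=aY(v)$.

Conversely, suppose that an isometry of $\mathbb R^d$ takes $Y(v)$ to $Y(v')$, with $v,v'\in U_z$. It preserves $\Sigma$, because these are exactly the points with no other point within distance $\rho/2$. Hence it fixes the centroid $0$ of $\Sigma$. By comparing norms, it preserves each pair $\pm i\rho e_i$ and the set $(d+1)\rho A\mathbf 1$, so it is some $a\in A$. Each point moved by less than $\gamma/2$, so $av=v'$.

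For $(w_1,\dots,w_m,q)\in P(U)$, put $w=\sum w_i$. We claim that $Y(w+q/2)$ and $Y(w-q/2)$ are not congruent. Otherwise $a(w+q/2)=w-q/2$ for some $a\in A$. If $a$ is trivial, then $q=0$, which is impossible. If not, $a$ negates some $w_i$, and
$$2\le\|aw-w\|=\|aq+q\|/2\le1.$$

For a continuous separating invariant $F$, the difference $F(Y(w+q/2))-F(Y(w-q/2))$ is therefore nowhere zero. It is continuous, $A$-invariant and odd in $q$. Normalizing it gives the required map. ∎

The same inequality shows that the clouds $Y(w\pm q/2)$ have no nontrivial symmetry. Our bounds thus hold even if $F$ need only separate noncongruent, asymmetric clouds of distinct points. Since the proof allows arbitrary isometries, they also hold for translation-invariant features.

## 3 Complete Invariants Need $11n/2$ Features

### 3.1 Clouds of Every Size

**Theorem 3.1.** *There is $c>0$ such that, for all $n$,*
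$$K(\mathcal{SO}[3,n])\ge\tfrac{11}{2}n-O(n^{1-c}),\qquad K(\mathcal O[3,n])\ge\tfrac{45}{8}n-O(n^{1-c}).$$

The next statement makes precise the cost of a symmetry-breaking direction. We write $U^A$ for the subspace fixed by $A$.

**Proposition 3.2.** *Let $U$ be the sum of $2M$ copies of either*

1. *$\bigoplus_\chi\mathbb R_\chi$, over all characters of $A$, with $m\ge1$ fixed; or*
2. *$\mathbb R_0\oplus\mathbb R_{x_1}\oplus\mathbb R_{x_2}^2\oplus\mathbb R_{x_1+x_2}^2$, with $m=2$.*

*Then, for some $c>0$ independent of $M$,*
$$\operatorname{ind}(U)\ge2\dim U-\dim U^A-O(M^{1-c}).$$

*Proof idea.* An equivariant map forces an Euler class to vanish. The natural obstruction is a product of binomial coefficients. This product is even, so mod 2 cohomology misses it. However, it has few factors of $2$ once $M$ is rounded down to a number with few binary ones. In Morava $E$-theory, removing these factors costs only $o(M)$ dimensions. Appendix A gives the full proof.

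*Proof of Theorem 3.1.* For $SO(3)$, let $x_1,x_2$ be the characters by which $A$ acts on $e_1,e_2$. It acts on $e_3$ by $x_1+x_2$. Take a centrally symmetric set of $n-10$ points on the first axis. It contains $2M$ pairs $\pm p$, where $M=\lfloor(n-10)/4\rfloor$. The displacements of one pair form the representation
$$(\mathbb R_0\oplus\mathbb R_{x_1})\otimes(\mathbb R_{x_1}\oplus\mathbb R_{x_2}\oplus\mathbb R_{x_1+x_2}),$$
which is case 2 of Proposition 3.2. Thus $\dim U=12M$ and $\dim U^A=2M$. Proposition 2.1 gives $K\ge22M-O(M^{1-c})$.

For $O(3)$, take $L=\lfloor(n-14)/8\rfloor$ free $A$-orbits, and place the remaining points symmetrically on an axis. The displacements of a free orbit contain three copies of each $\mathbb R_\chi$. Case 1, with $M=\lfloor3L/2\rfloor$, gives $K\ge30M-O(M^{1-c})$. ∎

### 3.2 Sharper Bounds for Special Sizes

Letting the symmetric cloud itself vary gives a further obstruction.

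**Theorem 3.3.** *Let $r\ge3$ be odd and $L=(2^r+1)/3$. Then*
$$K(\mathcal{SO}[3,4L+10])\ge22L-\alpha(L)-6,$$
$$K(\mathcal O[3,8L+14])\ge46L-\alpha(L)-14.$$

The proof uses only mod 2 cohomology and is independent of Proposition 3.2. Write $\bar w=w^{-1}$ for the dual Stiefel–Whitney class. The following estimate is proved in Appendix A.

**Proposition 3.4.** *Let $T$ be a bundle of rank $2^r+1$ over a closed manifold $Z$, with $\dim Z<2^r$ and $\langle\bar w(T),[Z]\rangle=1$. Then $U=\bigoplus_\chi T\otimes\mathbb R_\chi$ satisfies*
$$\operatorname{ind}(U)\ge(2|A|-1)2^r+\dim Z+1.$$

*Proof of Theorem 3.3.* Consider the space of $L$-element subsets $C$ of the quadrant $\{(s,t,1):s,t>0\}$, which is homeomorphic to the plane. Let $\xi$ be the bundle with fiber $\mathbb R^C$. Then $\xi\oplus\xi$ is trivial, by complex polynomial interpolation, and $\bar w_{L-\alpha(L)}(\xi)\ne0$ (Cohen and Handel 1978). Every mod 2 homology class is represented by a closed manifold (Thom 1954). So there is a family $(C_z)_{z\in Z}$ with $\dim Z=L-\alpha(L)$ and $\langle\bar w(\xi),[Z]\rangle=1$.

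Put $X_z=AC_z$, and let $T=\xi^{\oplus3}$ be the bundle of functions $v:C_z\to\mathbb R^3$. It has rank $3L=2^r+1$, and $\bar w(T)=\bar w(\xi)$. Extending $v$ by $ap\mapsto(-1)^{\chi(a)}a\,v(p)$ identifies $T$ with the $\chi$-isotypic part of the displacement bundle. Propositions 2.1 and 3.4 give
$$K\ge(2|A|-1)(3L-1)+L-\alpha(L)+1.$$
Now take $|A|=4$ and $|A|=8$. ∎

### 3.3 Do the Collisions Matter?

The pairs in Proposition 2.1 form a compact family that does not depend on $F$. Their two orbits are therefore at distance at least some $\varepsilon_n>0$. An invariant with too few features identifies one such pair $X,Y$. Whatever network is applied to its output, the result has error at least $\varepsilon_n/2$ at $X$ or $Y$ on a 1-Lipschitz invariant target, namely the distance to the orbit of $X$.

### Future Work

We have not determined the exact constant. For $\mathcal{SO}[3,n]$, the ratio $K/n$ lies asymptotically between $11/2$ and $6$. We do not know whether it converges, or whether $(6-\varepsilon)n$ features suffice for some fixed $\varepsilon>0$. We also do not know whether the constant $23/4$ for $\mathcal O[3,n]$ holds for all large $n$.

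## References

- Astey, L. 1980. Geometric dimension of bundles over real projective spaces. *Quart. J. Math.* 31.
- Atiyah, M.; Hirzebruch, F. 1959. Quelques théorèmes de non-plongement pour les variétés différentiables. *Bull. SMF* 87.
- Cohen, F.; Handel, D. 1978. $k$-regular embeddings of the plane. *Proc. AMS* 72.
- Davis, D. 1984. A strong non-immersion theorem for real projective spaces. *Ann. Math.* 120.
- Drinfeld, V. 1974. Elliptic modules. *Mat. Sbornik* 94.
- Dufresne, E.; Jeffries, J. 2015. Separating invariants and local cohomology. *Adv. Math.* 270.
- Dym, N.; Amir, T.; Dang, G. C.; Morris, C. 2026. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384.
- Dym, N.; Gortler, S. 2025. Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.* 25.
- Heinosaari, T.; Mazzarella, L.; Wolf, M. 2013. Quantum tomography under prior information. *Comm. Math. Phys.* 318.
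- Hopkins, M.; Kuhn, N.; Ravenel, D. 2000. Generalized group characters and complex oriented cohomology theories. *J. AMS* 13.
- Hordan, S.; Amir, T.; Gortler, S.; Dym, N. 2024. Complete neural networks for complete Euclidean graphs. *AAAI*. arXiv:2301.13821.
- Hordan, S.; Derksen, H.; Petrache, M.; Dym, N. 2026. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612.
- Joshi, C.; Bodnar, C.; Mathis, S.; Cohen, T.; Liò, P. 2023. On the expressive power of geometric graph neural networks. *ICML*.
- Sverdlov, Y.; Dym, N. 2025. On the expressive power of sparse geometric MPNNs. *ICLR*.
- Thom, R. 1954. Quelques propriétés globales des variétés différentiables. *Comment. Math. Helv.* 28.
- Valabrega, P.; Valla, G. 1978. Form rings and regular sequences. *Nagoya Math. J.* 72.
- Wagstaff, E.; Fuchs, F.; Engelcke, M.; Osborne, M.; Posner, I. 2022. Universal approximation of functions on sets. *JMLR* 23.

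# Appendix

## A: Proofs

We expand fractions in the ring $\mathcal L=\mathbb Z((x_h))\cdots((x_1))$, in which $x_1$ is the smallest variable. For example, $1/(x_2+x_1)=\sum_k(-x_1)^kx_2^{-k-1}$. Let $\operatorname{Res}$ be the coefficient of $(x_1\cdots x_h)^{-1}$. We use two rules.

**(R1)** If each $f_i\in\mathbb Z[x_1,\dots,x_i]$ is homogeneous and monic in $x_i$, then $\operatorname{Res}[g/(f_1\cdots f_h)]=0$ for every $g\in(f_1,\dots,f_h)$. Indeed, if $f_i$ cancels, extracting the coefficients of $x_h^{-1},\dots,x_{i+1}^{-1}$ leaves no negative power of $x_i$.

**(R2)** If $y_i=x_i+x_i^2$, then $\operatorname{Res}_x[\varphi(y)\prod_i(1+2x_i)]=\operatorname{Res}_y\varphi$. This is the change-of-variable formula for residues, applied to each variable.

### A.1 Tame Weights

A *weight* on $(\mathbb Z/2)^h$ assigns a positive integer $\omega(\chi)$ to each nonzero character. Put $\delta=\sum_\chi\omega(\chi)$.

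Call $\omega$ *tame* if there are homogeneous $\Delta,\Gamma\in\mathbb Z[x_1,\dots,x_h]$, of degrees $\delta$ and $\delta-h$, and a constant $C$, such that:

- $\Delta$ is invertible in $\mathcal L$, and $\Delta\equiv\prod_\chi\chi^{\omega(\chi)}\pmod2$;
- for every $N\ge1$, the integer $I(N)=\operatorname{Res}[x_h^{\delta N}\Gamma/\Delta^{N+1}]$ is nonzero and has 2-adic valuation at most $C\alpha(N)$.

A weight $\omega$ on $A$ defines a weight $\omega^+$ on $B$ by
$$\omega^+(\chi)=\omega^+(\chi+u)=\omega(\chi),\qquad\omega^+(u)=1.$$

**Lemma A.1.** *If $\omega$ is tame, so is $\omega^+$. The constant weight $1$ is tame in every rank. So is the weight $(1,2,2)$ on $(x_1,x_2,x_1+x_2)$.*

*Proof.* Put $y_i=x_i(u+x_i)$, so that $\chi(y)\equiv\chi\cdot(\chi+u)\pmod 2$. Define
$$\Delta^+=u\,\Delta(y),\qquad\Gamma^+=u\,\Gamma(y)\prod_{i<m}(u+2x_i).$$
These have the required degrees, and $\Delta^+$ has the required reduction mod 2. Its lowest term in $\mathcal L$ has the same coefficient $\pm1$ as that of $\Delta$, so it is invertible.

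By homogeneity we may compute $I^+(N)$ with $u=1$. Since $(1+2x_m)^2=1+4y_m$, rule (R2) gives
$$I^+(N)=\operatorname{Res}_y\frac{(1+4y_m)^{-1/2}\,\Gamma(y)}{\Delta(y)^{N+1}}=\pm\binom{2\delta N}{\delta N}I(N).$$
The last step holds because $\Gamma/\Delta^{N+1}$ has degree $-m-\delta N$, so only the term $y_m^{\delta N}$ of the square root contributes. By Kummer's formula, the binomial coefficient has valuation $\alpha(\delta N)\le\alpha(\delta)\alpha(N)$. Thus $\omega^+$ is tame.

In rank one, $\Delta=x_1$ and $\Gamma=1$ give $I(N)=1$. Induction now handles the constant weight. For $(1,2,2)$, take $\Delta=x_1x_2^2(x_1+x_2)^2$ and $\Gamma=x_2^3$. Then $I(N)=\pm\binom{3N+1}{N}$, whose valuation is $\alpha(N)+\alpha(2N+1)-\alpha(3N+1)\le2\alpha(N)$. ∎

### A.2 Proof of Proposition 3.2

Fix a tame weight $\omega$ on $B=(\mathbb Z/2)^h$, with total $\delta$, and write $u=x_h$. Put
$$V_i=\bigoplus_{\chi\in\text{layer }i}\mathbb C_\chi^{\omega(\chi)},\qquad P_M=\prod_{i=1}^hS(V_i^M).$$
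By Lemma A.1, both spaces $P(U)$ in Proposition 3.2 have this form, with $2\delta M=2\dim U-\dim U^A$. We must show that a $B$-map $P_M\to S(\mathbb R_u^K)$ forces $K\ge2\delta M-O(M^{1-c})$. Constants below depend only on $\omega$.

We use the rings $\mathcal R\to\mathcal D$ and the facts (E1)–(E4) of Appendix B. Define
$$v_i=\prod_{\chi\in\text{layer }i}t_\chi^{\omega(\chi)},\qquad f_i=\prod_{\chi\in\text{layer }i}\chi^{\omega(\chi)}\in\mathbb Z[x_1,\dots,x_i],$$
where characters are lifted to linear forms with coefficients $0$ and $1$. Thus $v_i$ is the Euler class of $V_i$. Let $J_s=(v_1^s,\dots,v_h^s)\mathcal D$.

By (E2), the initial form of $v_i$ is $\bar f_i=f_i\bmod2$, which is monic in $x_i$. So the $\bar f_i^s$ form a regular sequence. It follows that the $v_i^s$ form a regular sequence in $\mathcal D$, and that the initial ideal of $J_s$ is $(\bar f_1^s,\dots,\bar f_h^s)$ (Valabrega and Valla 1978). This ideal contains all forms of degree $\delta s$, so
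$$\mathfrak m^{\delta s}\subset J_s.\tag{1}$$
By (E3), $2$ divides $v_1\cdots v_h$ in $\mathcal D$. For a regular sequence, $(J_s:(v_1\cdots v_h)^e)=J_{s-e}$ when $e<s$. Hence
$$2^eg\in J_s\ \Longrightarrow\ g\in J_{s-e}\qquad(0\le e<s).\tag{2}$$

**Lemma A.2.** *There is a constant $b$ such that, for $M>b$, a $B$-map $P_M\to S(\mathbb C_u^k)$ forces $t_h^k\in J_{M-b}$.*

*Proof.* Put $e_i=v_i^M$ and $\mathcal R_j=\mathcal R/(e_1,\dots,e_j)$. Let $H_j$ be the $\mathbb Z/2$-graded Borel $E$-cohomology of the product of the first $j$ spheres. Let $\pi_j:\mathcal R_j\to H_j$ be the natural map, and take $\theta$ from (E4).

We claim that a power of $\theta$, depending only on $j$, kills the kernel and cokernel of $\pi_j$. For $j=0$ the map is an isomorphism. Suppose that the power $\lambda$ works for $j$, and write $e=e_{j+1}$. The Gysin sequence gives
$$0\to H_j/eH_j\to H_{j+1}\to\operatorname{Ann}_{H_j}(e)\to0.$$

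First, $\theta$ kills $\operatorname{Ann}_{\mathcal R_j}(e)$. Indeed, if $er\in(e_1,\dots,e_j)$, then regularity in $\mathcal D$ puts $r$ in $(e_1,\dots,e_j)+\ker(\mathcal R\to\mathcal D)$.

Next, suppose $ey=0$ in $H_j$, and write $\lambda y=\pi_j(r)$. Then $\lambda er=0$, so $\theta\lambda r=0$ and $\theta\lambda^2y=0$. Therefore $\theta\lambda^3$ kills the cokernel of $\pi_{j+1}$.

Finally, suppose $\pi_j(r)=ey$, and write $\lambda y=\pi_j(r')$. Then $\lambda^2r=\lambda er'$. Therefore $\lambda^2$ kills the kernel of $\pi_{j+1}$. This proves the claim.

The given map is a nowhere-zero section of $\mathbb C_u^k$, so $\pi_h(t_h^k)=0$. Thus a fixed power of $\theta$ multiplies $t_h^k$ into $(e_1,\dots,e_h)$. Pass to $\mathcal D$, where $\theta$ is a power of $2$, and apply (2). ∎

**Lemma A.3.** *Let $N\ge1$, and let $\nu$ be the 2-adic valuation of $I(N)$. Then $t_h^{\delta N}\notin J_{N+s}$ for some $1\le s\le C_1^{\nu+1}$, where $C_1$ is a constant.*

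*Proof.* Put $f=f_1\cdots f_h$, so $f\equiv\Delta\pmod2$. Choose $1\le j_0\le2^\nu$ with $2^\nu\mid N+j_0$. Then $f^{N+j_0}\equiv\Delta^{N+j_0}\pmod{2^{\nu+1}}$, and the same congruence holds for their inverses in $\mathcal L$. Hence
$$\operatorname{Res}\big[x_h^{\delta N}\,\Gamma\Delta^{j_0-1}/f^{N+j_0}\big]\equiv I(N)\not\equiv0\pmod{2^{\nu+1}}.\tag{3}$$

For $j\ge j_0$, let $\mu(j)$ be the largest $\mu$ such that
$$x_h^{\delta N}\in(2^\mu,f_1^{N+j},\dots,f_h^{N+j})\subset\mathbb Z[x].$$
By (3) and (R1), $0\le\mu(j)\le\nu$. Also $\mu(j)$ is nonincreasing in $j$.

Define $j_{i+1}=(\delta+1)(j_i+\nu)$. Two consecutive terms $j<j'$ among $j_0,\dots,j_{\nu+1}$ have the same value $\mu$. Put $s=j+\nu$. Then $j'=(\delta+1)s$, and $s\le C_1^{\nu+1}$ for a suitable constant $C_1$.

Write
$$x_h^{\delta N}=2^\mu g+\sum_ic_if_i^{N+j'},\tag{4}$$
with all terms homogeneous of degree $\delta N$. Since $\mu(j)=\mu$,
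$$\bar g\notin(\bar f_1^{N+j},\dots,\bar f_h^{N+j}).\tag{5}$$

Substitute $t_i$ for $x_i$ in (4). In $\mathcal D$ we have $f_i(t)=v_i+\epsilon_i$, with $\epsilon_i\in\mathfrak m^{\deg f_i+1}$. Expand $c_i(t)(v_i+\epsilon_i)^{N+j'}$. A term with at most $\delta s$ factors $\epsilon_i$ is divisible by $v_i^{N+s}$. Every other term lies in $\mathfrak m^{\delta(N+s)}$. By (1),
$$t_h^{\delta N}\equiv2^\mu g(t)\pmod{J_{N+s}}.$$
If $t_h^{\delta N}$ belonged to $J_{N+s}$, then (2) would give $g(t)\in J_{N+j}$. But $\bar g$ is the initial form of $g(t)$, so this contradicts (5). ∎

To finish the proof of Proposition 3.2, use tameness to choose an integer $C_2\geq 1$ with $s+b\le2^{C_2\alpha(N)}$ for all $N\ge1$. For large $M$, put $\ell=\lfloor\log_2M/(C_2+1)\rfloor$. Obtain $N$ from $M-2^{C_2\ell}$ by setting all but its $\ell$ leading binary digits to zero. Then $\alpha(N)\le\ell$, so $N+s\le M-b$. Moreover,
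$$M-N\le2^{C_2\ell}+2^{1-\ell}M=O(M^{1-c}),\qquad c=1/(C_2+1).$$

If $K\le2\delta N$, then $S(\mathbb R_u^K)\subset S(\mathbb C_u^{\delta N})$. Lemma A.2 gives $t_h^{\delta N}\in J_{M-b}\subset J_{N+s}$, contradicting Lemma A.3. Thus $K>2\delta N=2\delta M-O(M^{1-c})$. ∎

### A.3 Proof of Proposition 3.4

All cohomology and residues here are mod 2. Put $R=2^r+1$ and
$$Q=\big(S(W_1)\times_Z\dots\times_ZS(W_m)\big)/A.$$
This is a tower of $m$ real projective bundles over $Z$, of dimension $\dim Z+(2^m-1)R-m$. Each character $\chi$ defines a line bundle $L_\chi$ on $Q$, whose first Stiefel–Whitney class we also call $\chi$.

The space $P(U)/B$ is the projective bundle of $\bar U=\bigoplus_\chi T\otimes L_\chi$, with tautological class $u$. An equivariant map to $S(\mathbb R_u^K)$ forces $u^K=0$. The pushforward of $u^{2^mR-1+j}$ to $Q$ is $\bar w_j(\bar U)$. Hence
$$\bar w_j(\bar U)\ne0\ \Longrightarrow\ K\ge2^mR+j.\tag{6}$$

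Put $e(t)=\sum_jw_j(T)t^{R-j}$. Then $w(T\otimes L_\chi)=e(1+\chi)$. The $i$-th projective bundle has the relation $\prod_{\chi\in\text{layer }i}e(\chi)=0$. Its pushforward divides by this product and takes the coefficient of $x_i^{-1}$.

By the splitting principle, $e(t)e(1+t)=\tilde e(t+t^2)$, where
$$\tilde e(\tau)=\tau^R+\sum_{j\ge1}s_j\tau^{R-j},\qquad s_j\in H^{\ge j}(Z).$$
With $y_i=x_i+x_i^2$ we have $\chi+\chi^2=\chi(y)$. So for every polynomial $g(x)$,
$$\langle g\,\bar w(\bar U),[Q]\rangle=\Big\langle\bar w(T)\operatorname{Res}\frac{g}{\prod_{\chi\ne0}\tilde e(\chi(y))},[Z]\Big\rangle.\tag{7}$$
By (R2), we may take the residue in the variables $y$, using $x_i=\sum_{k\ge0}y_i^{2^k}$.

Let $\Pi=\prod_{\chi\ne0}\chi(y)$. Moore's determinant identity says that $\Pi=\det(y_i^{2^{j-1}})_{i,j\le m}$. Choose
$$g=x_1\cdots x_m\,\frac{\Pi}{y_1\cdots y_m},$$
a polynomial in $x$ of degree at most $2^{m+1}-2-m$. Expand
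$$\prod_{\chi\ne0}\tilde e(\chi(y))^{-1}=\sum_{j=0}^{\dim Z}\Phi_j,$$
where $\Phi_0=\Pi^{-R}$ and $\Phi_j$ is homogeneous in $y$ of degree $-(2^m-1)R-j$.

The term $\Phi_j$ contributes to the residue only through the part of
$$x_1\cdots x_m=\sum y_1^{2^{k_1}}\cdots y_m^{2^{k_m}}$$
of degree $(2^m-1)2^r+j$. For $0<j<2^r$, this degree has more than $m$ binary ones, so that part is zero. For $j=0$, the exponents must be $2^r,\dots,2^{r+m-1}$ in some order, so that part is $\Pi^{2^r}$.

The residue in (7) is therefore $\operatorname{Res}[1/(y_1\cdots y_m)]=1$, and (7) equals $\langle\bar w(T),[Z]\rangle=1$. Thus $\bar w_j(\bar U)\ne0$ for some $j\ge\dim Q-\deg g$. By (6),
$$K\ge(2^{m+1}-1)(R-1)+\dim Z+1.\qquad∎$$

## B: Background Theory

Let $E$ be the Morava $E$-theory of a height-$h$ formal group over $\overline{\mathbb F}_2$. It is a 2-periodic, complex-oriented cohomology theory, so complex bundles have Euler classes and Gysin sequences. For $B=(\mathbb Z/2)^h$, let $\mathcal R$ be the degree-zero $E$-cohomology of the classifying space. Let $t_\chi\in\mathcal R$ be the Euler class of $\mathbb C_\chi$, and put $t_i=t_{x_i}$.

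We use the following results of Drinfeld (1974, Proposition 4.3) and Hopkins, Kuhn and Ravenel (2000, Sections 5–6). Here $[2](t)$ is the doubling series of the formal group.

**(E1)** The ring $\mathcal R=E^0[[t_1,\dots,t_h]]/([2](t_1),\dots,[2](t_h))$ is finite free over $E^0$. The odd cohomology of the classifying space vanishes. Each $t_\chi$ is the formal sum of the $t_i$ occurring in $\chi$.

**(E2)** Drinfeld's ring $\mathcal D$ of full level-2 structures is a quotient of $\mathcal R$, flat over $E^0$. It is regular local, and $t_1,\dots,t_h$ is a regular system of parameters for its maximal ideal $\mathfrak m$. Thus $\operatorname{gr}_{\mathfrak m}\mathcal D=\overline{\mathbb F}_2[x_1,\dots,x_h]$, and $t_\chi$ has initial form $\chi$ for $\chi\neq0$.

**(E3)** In $\mathcal D[[t]]$, the series $[2](t)$ is a unit times $\prod_\chi(t-t_\chi)$. Comparing linear terms shows that $2$ is a unit times $\prod_{\chi\ne0}t_\chi$.

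**(E4)** The ring $\mathcal R[1/2]$ is étale over $E^0[1/2]$, and $\mathcal D[1/2]$ is a direct factor of it. Clearing the denominator of the corresponding idempotent gives an element $\theta\in\mathcal R$ that kills $\ker(\mathcal R\to\mathcal D)$ and maps to a power of $2$ in $\mathcal D$.

## C: Extensions

**Theorem C.1.** *For every $d\ge2$ there is $c=c(d)>0$ such that*
$$K(\mathcal{SO}[d,n])\ge(2-2^{1-d})\,dn-O_d(n^{1-c}),$$
$$K(\mathcal O[d,n])\ge(2-2^{-d})\,dn-O_d(n^{1-c}).$$

*Proof.* Put $n_0=n-2d-|A|$. Take $L=\lfloor n_0/|A|\rfloor$ free $A$-orbits, and place the remaining points symmetrically on an axis. The displacement space contains $dL$ copies of each $\mathbb R_\chi$. Apply case 1 of Proposition 3.2 with $M=\lfloor dL/2\rfloor$, and then Proposition 2.1. This gives
$$K\ge2M(2|A|-1)-O_d(M^{1-c})=(2-1/|A|)\,dn-O_d(n^{1-c}).\qquad∎$$

In the plane, $2n$ features separate clouds up to permutation alone: take the coefficients of the monic complex polynomial whose roots are the points. Theorem C.1 shows that adding rotations raises the requirement to at least $3n-o(n)$, and adding reflections raises it to at least $7n/2-o(n)$. Enlarging the symmetry group can therefore force more features, even as the space of shapes becomes smaller.
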